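\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\CL}{\mathrm{CL}}

\title{Paying Only for Valuable Observations in POMDP Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree search for partially observable Markov decision processes (POMDPs) branches on observations, many of which do not affect any decision. The VOIMCP algorithm of Laouar, Ho and Sunberg can skip such branches, and its value estimate has bias $O(n^{-1/2})$ after $n$ simulations. That guarantee hides a dependence on the whole tree and its action gaps, so it shows no benefit from skipping. We change the selection rule and prove an explicit, gap-free bound that charges only for the observations a good policy uses. With $A$ actions, $M$ observations, horizon $D$, and an optimal policy that uses $k$ observations, the bias is $\tilde O(\sqrt{A^DM^k/n})$. For every fixed $k$ and every discount factor, we determine the optimal rate and the cost of not knowing $k$, up to factors polynomial in $D$ and $\log(nAM)$. In contrast, VOIMCP can still have constant bias after $M^{(D-1)/3}$ simulations when $k=1$. A second configuration of our rule converges to the adaptive value of information objective with bias $(\log n)^{1+o(1)}/n$ on every finite POMDP, including those with ties.
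\end{abstract}

\section{Introduction}

An agent that cannot see its state must base its decisions on past actions and observations. In a POMDP with $A$ actions, $M$ observations and horizon $D$, there are $A^DM^{D-1}$ histories that end in a final action. This growth is called the \emph{curse of history}. When sensors are rich, most of it comes from $M$.

Often only a few observations are worth reacting to. \citet{laouar} formalize this through the value of information (VOI). Their adaptive value $\hat V^\kappa$ ignores an observation whenever the relative loss is at most a threshold $\kappa$. Their algorithm, VOIMCP, is a Monte Carlo tree search (MCTS) with an open-loop and a closed-loop copy of each action. Their main convergence results, Theorems 2 and 3, bound the bias of its mean return $\bar V_n$ by $O(n^{\eta-1})$ for $\eta\in[1/2,1)$. The target is $\hat V^\kappa$ for a fixed threshold, and the optimal value $V^*$ for an annealed one.

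These results leave open whether a low VOI makes the search any cheaper. Their constants depend on every closed-loop subtree, useful or not. The proofs also assume a unique best action at each node, and the constants diverge as the action gaps vanish.

In this work, we keep the tree, the simulator and the estimator of VOIMCP, and replace its exploration bonus by a fixed \emph{credit} at each node. We prove that the resulting search competes with every policy at once, at a cost determined by the observations that policy uses (Theorem~\ref{thm:main}). If it uses $k$ of them, $M^k$ takes the place of $M^{D-1}$. No gap enters, and one run serves all thresholds. With different credits, the rate of convergence to $\hat V^\kappa$ improves from $n^{-1/2}$ to nearly $1/n$, without the uniqueness assumption (Theorem~\ref{thm:fixed}).

We then show that the first guarantee is essentially the best possible for a planner that reports its mean return (Theorem~\ref{thm:lower}). Finally, we show that no choice of depth-dependent exploration constants gives this guarantee for VOIMCP at $\eta=1/2$ (Theorem~\ref{thm:separation}).

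\section{Related Work}

\citet{flaspohler} use the VOI to construct macro-actions. \citet{laouar} bring it into the search of \citet{pomcp} and adapt the polynomial-bonus analysis of \citet{shah}. The framework used below is theirs. \citet{konga} also mix open-loop and closed-loop steps, and prove convergence in probability for their MCTS solver. \citet{kongb} give a gap-free finite-time analysis of closed-loop search with continuous observations. \citet{chang} obtains bias $O(\log n/n)$ for the optimal value by treating policies as bandit arms. That reduction does not target $\hat V^\kappa$, which is a discontinuous function of the model when $\kappa>0$.

The bias of a mean return is an average regret. The minimax regret bounds for decision trees \citep{fiegel,zhang} scale with the square root of the size of the whole tree, here $\sqrt{A^DM^{D-1}}$. The accompanying lower bounds are worst cases over all trees of a given size. For POMDPs, \citet{krishnamurthy} prove a sample complexity lower bound that grows as $A^D$. Our lower bound contains the product $A^DM^k$.

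Guarantees that depend on the size of a policy are known for other kinds of planner, namely trajectory reuse \citep{kearns} and regularized scenario trees \citep{despot}. Likewise, Exp4 \citep{auer} with a prior over policies gives a tradeoff of the same shape as the undiscounted case of Corollary~\ref{cor:upper}, through importance-weighted updates of all policies. Our upper bound holds for an index rule that updates a single path, and it also has the optimal dependence on discounting. For $k=0$ its exponent is that of \citet{olop}.

Several of our tools have precedents. A bonus proportional to a prior weight over $1+N$ is used by \citet{alphago}. Bonuses that grow with subtree size appear in \citet{coquelin}, costs inverse to a path's prior weight in \citet{levin}, and the balancing of regret allowances in \citet{pacchiano}. Tradeoffs between comparators are studied by \citet{lattimore} and \citet{marinov}. Our general lower bound iterates Chebyshev moment matching \citep{wu} in a way related to bounded indistinguishability for the OR function \citep{bogdanov}. The example for VOIMCP extends the chains of \citet{coquelin} and \citet{orseau}.

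\section{Partially Observable Markov Decision Processes}

We consider a POMDP $\mathcal P$ with finitely many states, $A\ge2$ actions, $M$ observations, horizon $D\ge1$, initial belief $b_0$, and discount factor $\gamma\in(0,1]$. We map rewards affinely from $[-R_{\max},R_{\max}]$ to $[0,1]$. Multiplying any error below by $2R_{\max}$ restores the original units.

Depth is counted from the root, and all values are discounted to the root. Thus the return from depth $d$ and its range are
\[
R_d=\sum_{i=d}^{D-1}\gamma^ir_i\in[0,H_d],\qquad H_d=\sum_{i=d}^{D-1}\gamma^i .
\]
A policy $\pi$ maps histories of actions and observations to actions. Its value is $V^\pi=\E_\pi R_0$, and $V^*=\max_\pi V^\pi$.

A \emph{planner} runs $n$ simulations, each from a fresh state drawn from $b_0$. Before each one it chooses a policy, possibly at random, using all earlier actions, observations and rewards. It does not inspect states. It reports the mean $\bar V_n$ of the $n$ returns $R_0$. VOIMCP is a planner in this sense. Every planner satisfies $\E\bar V_n\le V^*$.

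\section{Value of Information for POMDPs}

\subsection{The VOI Tree and the Adaptive Value}

We recall the construction of \citet{laouar}. Each action has a closed-loop (CL) copy, which records the next observation, and an open-loop (OL) copy, which records $o_{\rm null}$. The \emph{VOI tree} consists of the reachable recorded histories $h$ and the action nodes $x=ha$. Its root is $h_0$. We write $r(x)$ for the expected reward at $x$, and $p(o\mid x)$ for the probability of the child $xo$. Every policy on this tree is also a policy for $\mathcal P$.

Fix $\kappa\in[0,1]$. In our units, the deflation $v\mapsto v-\kappa|v|$ at depth $d$ becomes
\[
f_d(v)=v-\kappa\,|v-H_d/2|,
\]
which is nondecreasing and $2$-Lipschitz. Put $\hat V=0$ at depth $D$. At depth $d<D$, let
\[
\hat Q(x)=\gamma^dr(x)+\sum_op(o\mid x)\hat V(xo),
\]
and let $\hat V^{\OL}(h)$ and $\hat V^{\CL}(h)$ be the largest values of $\hat Q(ha)$ in the two modes. Then
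\begin{equation}\label{eq:adaptive}
\hat V(h)=\begin{cases}\hat V^{\OL}(h)&\text{if }\hat V^{\OL}(h)\ge f_d(\hat V^{\CL}(h)),\\ \hat V^{\CL}(h)&\text{otherwise.}\end{cases}
\end{equation}
A policy $\hat\pi^\kappa$ that takes a best action in the chosen mode has value $\hat V^\kappa=\hat V(h_0)$. Its loss $\rho^\kappa=V^*-\hat V^\kappa$ is zero for $\kappa=0$. For $\gamma<1$, Theorem 1 of \citet{laouar} bounds this loss linearly in $\kappa$.

\subsection{Counting Valuable Observations}

For $0\le k<D$, let $\Pi_k$ be the set of policies on the VOI tree that take at most $k$ CL actions along every path. The times of these actions may depend on earlier observations. Let $\mathcal C_k$ be the class of POMDPs with the given $A,M,D,\gamma$ that have an optimal policy in $\Pi_k$. In $\mathcal C_0$ information has no value at $b_0$, while $\mathcal C_{D-1}$ contains every POMDP. The worst-case bias of a planner is
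\[
\err_k=\sup_{\mathcal P\in\mathcal C_k}\bigl(V^*-\E\bar V_n\bigr).
\]
Our bounds are stated in terms of $X_{d,k}=A^{d+1}M^{\min\{d,k\}}$ and
\[
\Phi_k(B)=\max_{d<D}H_d\min\Bigl\{1,\frac{H_dX_{d,k}}B\Bigr\},\qquad
\Psi_k(n)=\max_{d<D}H_d\min\Bigl\{1,\sqrt{\frac{X_{d,k}}n}\Bigr\}.
\]
Let $\psi_d$ be the $d$th term of $\Psi_k(n)$. The $d$th term of $\Phi_k(B)$ is nonincreasing in $B$ and equals $\psi_d$ at $B=n\psi_d$. Hence
\begin{equation}\label{eq:fixedpoint}
\Phi_k(n\Psi_k(n))=\Psi_k(n).
\end{equation}

\section{POMDP Planning using Exploration Credits}

\subsection{Credited Value of Information Monte Carlo Planning}

Our algorithm, C-VOIMCP, stores at each action node $x$ of depth $d$ its visit count $N(x)$ and the sum $S(x)$ of the returns $R_d$ obtained through it. Both start at zero. Given a credit $\beta(x)>0$, the index of $x$ is
\[
U(x)=\frac{S(x)+\beta(x)}{N(x)+1}.
\]
Each simulation draws a state from $b_0$, descends the VOI tree to depth $D$ by the indices, and then updates $N$ and $S$ along its path. Nodes are created when first reached, so a simulation takes $O(AD)$ operations, as in VOIMCP. We use two configurations.

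\paragraph{Divided credits.} The algorithm selects an action of largest index. Its parameters are a total credit $B>0$ and a positive probability distribution $q$ on observations, uniform by default. Put $q(o_{\rm null})=1$ and $\beta(h_0)=B$. If $h$ has depth $d$ and contains $j$ CL actions, set
\begin{equation}\label{eq:credits}
\beta(ha)=\frac{\beta(h)}{A(d+2)}\cdot\begin{cases}j+1&\text{for CL }a,\\ d-j+1&\text{for OL }a,\end{cases}
\qquad
\beta(hao)=\frac{d+1}{d+2}\,q(o)\,\beta(ha).
\end{equation}
The two modes share the credit by Laplace's rule of succession. Each action node holds back a fraction $1/(d+2)$ of its credit to absorb sampling noise.

\paragraph{Fixed threshold.} The parameters are $\kappa$ and a number $\lambda>1$. Every action node at depth $d$ has credit $\beta_d=\lambda^{2(D-d)+2}\log n$. Let $U^{\OL}$ and $U^{\CL}$ be the largest indices in the two modes. The algorithm takes an action attaining $U^{\OL}$ if
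\begin{equation}\label{eq:select}
U^{\OL}+1/\lambda\ge f_d(U^{\CL}),
\end{equation}
and one attaining $U^{\CL}$ otherwise.

\subsection{Convergence Analysis of C-VOIMCP}

For a history $h$ of depth $d$ with $j$ CL actions, let $q(h)$ be the product of $q$ over its recorded observations, and define
\[
W(h)=(d+2)^4\binom dj\frac{A^{d+1}}{q(h)} .
\]

\begin{theorem}[Convergence against every policy]\label{thm:main}
Run C-VOIMCP with divided credits. For every POMDP, every $n\ge1$, every $B>0$, and every policy $\pi$ on the VOI tree,
\[
V^\pi-\frac Bn-\E_\pi\sum_{d=0}^{D-1}H_d\min\Bigl\{1,\frac{3H_dW(h_d)}B\Bigr\}\;\le\;\E\bar V_n\;\le\;V^*,
\]
where $h_0,h_1,\dots$ is the path followed by $\pi$. This also holds for a countably infinite observation set.
\end{theorem}

\begin{proof}[Proof Sketch]
Suppose the index of the action of $\pi$ at a node never falls below $\theta$. Then every action there earns at least $\theta$ per visit, less its credit in total, whatever happens in its subtree. The credit of the parent covers all these shortfalls. Concentration is therefore needed only along $\pi$. Full proofs of all four theorems follow the references.
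\end{proof}

\begin{corollary}\label{cor:upper}
Let $q$ be uniform. For all $\kappa$ and $k$ such that $\hat\pi^\kappa\in\Pi_k$,
\[
|\E\bar V_n-V^*|\le\rho^\kappa+\frac Bn+3(D+1)^{k+5}\,\Phi_k(B).
\]
On $\mathcal C_k$ the same bound holds without $\rho^\kappa$.
\end{corollary}

\begin{proof}
Along a policy in $\Pi_k$ we have $W(h_d)\le(D+1)^{k+4}X_{d,k}$. Apply Theorem~\ref{thm:main} to $\hat\pi^\kappa$, or to an optimal policy in $\Pi_k$.
\end{proof}

With $B=\sqrt n$, the last two terms are at most $4(D+1)^{k+7}A^DM^k/\sqrt n$. A single run thus attains the rates of both Theorem 3 and Corollary 1 of \citet{laouar}, for all thresholds, with explicit constants and no annealing. If $k$ is known, then $B=n\Psi_k(n)$ reduces these terms to at most $4(D+1)^{k+5}\Psi_k(n)$ by \eqref{eq:fixedpoint}. Here $\Psi_k(n)\le H_0\sqrt{A^DM^k/n}$.

For $\gamma<1$, let $\chi=\min\{1/2,\log(1/\gamma)/\log A\}$. Since $\min\{1,\sqrt y\}\le y^\chi$ and $\gamma A^\chi\le1$,
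\[
\Psi_k(n)\le\frac1{1-\gamma}\Bigl(\frac{AM^k}n\Bigr)^{\chi}.
\]
For fixed $\gamma<1$, depths beyond $\log n/\log(1/\gamma)$ contribute $O(1/n)$ in Theorem~\ref{thm:main}. The factor $D+1$ can then be replaced by $O(\log n)$, and the bound no longer depends on the horizon.

Divided credits allow the mean return to exceed $\hat V^\kappa$. The second configuration converges to $\hat V^\kappa$ itself.

\begin{theorem}[Convergence at a fixed threshold]\label{thm:fixed}
Fix a finite POMDP and $\kappa\in[0,1]$. Let $\lambda=\lambda_n\to\infty$, however slowly. Then C-VOIMCP with a fixed threshold satisfies
\[
|\E\bar V_n-\hat V^\kappa|=O\Bigl(\frac{\lambda_n^{2D+3}\log n}n\Bigr).
\]
Ties between actions and equality in the test \eqref{eq:adaptive} are allowed.
\end{theorem}

\begin{proof}[Proof Sketch]
The credit at each depth dominates the total effect of the mistakes below it. The tolerance $1/\lambda$ exceeds the estimation error but is eventually smaller than every positive gap, so \eqref{eq:select} also resolves ties correctly.
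\end{proof}

Taking $\lambda_n=\log\log n$ gives bias $(\log n)^{1+o(1)}/n$, compared with $O(n^{-1/2})$ in Theorem 2 of \citet{laouar}. As in that theorem, the constant depends on the instance.

\subsection{Lower Bounds}

A larger $B$ costs more on $\mathcal C_0$ but finds valuable observations sooner. Every planner faces the same tradeoff. Put
\[
\ell=\bigl\lceil128\log_2(2nA^DM^k)\bigr\rceil .
\]

\begin{theorem}[Cost of valuable observations]\label{thm:lower}
For all $A\ge2$, $M\ge1$, $0\le k<D$, $\gamma\in(0,1]$, $n\ge1$ and $B>0$, every planner with $\err_0\le B/n$ has
\[
\err_k\ge\ell^{-5k-9}\,\Phi_k(B).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We build two kinds of random subtree whose values differ but which are hard to tell apart. Each closed-loop level multiplies the number of visits needed by $AM/\ell^5$. A safe open-loop plan has an intermediate value, so those visits are costly on $\mathcal C_0$.
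\end{proof}

\begin{corollary}\label{cor:optimal}
The minimax bias satisfies
\[
\ell^{-5k-9}\,\Psi_k(n)\le\inf_{\rm planners}\err_k\le4(D+1)^{k+5}\,\Psi_k(n).
\]
Moreover, for every planner there is one $B$ such that, for all $k$ at once, the worst-case bias of C-VOIMCP on $\mathcal C_k$ is at most $\ell^{6k+14}$ times that of the planner.
\end{corollary}

\begin{proof}
The upper bound was shown above. If $\err_k\le\Psi_k(n)$, then $\err_0\le\Psi_k(n)$, and Theorem~\ref{thm:lower} with \eqref{eq:fixedpoint} gives the lower bound. In particular $\err_0>0$. For the last claim, take $B=n\,\err_0$ in Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}, and use $\err_0\le\err_k$ and $D+1\le\ell/128$.
\end{proof}

For example, let $\gamma=1$, fix $k$, and ignore powers of $\ell$. A planner that is optimal on $\mathcal C_0$ has worst-case bias at least $\min\{1,M^k\sqrt{A^D/n}\}$ on $\mathcal C_k$. Knowing $k$ replaces $M^k$ by $M^{k/2}$.

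We now turn to VOIMCP at $\eta=1/2$, the setting of its fastest rate and of its experiments. It tries each action once. It then maximizes the mean return plus the bonus $c_dN(h)^{1/4}/N(ha)^{1/2}$, less a nonnegative $\kappa$-penalty on CL actions.

\begin{theorem}[Separation from VOIMCP]\label{thm:separation}
Let $A=2$, $\gamma=1$, $D\ge2$, and $M=G^3$ for an even integer $G\ge(640D)^4$. For any $c_0,\dots,c_{D-1}>0$ and any fixed or annealed $\kappa$, there are a POMDP in $\mathcal C_1$ and an $n\ge M^{(D-1)/3}$ for which VOIMCP has $V^*-\E\bar V_n\ge10^{-3}$.
\end{theorem}

\begin{proof}[Proof Sketch]
We place one valuable observation at a depth where the constants $c_d$ do not decrease fast enough to pay for $M$ children. The resulting delay grows at each ancestor.
\end{proof}

So a bound $C/\sqrt n$ for VOIMCP that is valid on $\mathcal C_1$ for all $n$ needs $C\ge10^{-3}M^{(D-1)/6}$. For C-VOIMCP, $C=4(D+1)^7\sqrt{2^DM}$ suffices.

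\section{Conclusion}

With exploration credits, search on the VOI tree pays only for the observations that a good policy uses, and for each fixed $k$ it pays nearly the least possible amount. Some limitations remain. The upper and lower bounds differ by $\ell^{O(k+1)}$, which matters when $k$ grows and $M$ is small. The lower bound does not cover other estimators or simulations restarted inside the tree. Theorems~\ref{thm:main} and~\ref{thm:fixed} use different credits, both chosen with knowledge of $n$ to obtain the stated rates. We have not evaluated the algorithm empirically.

\section{Proof of Theorem~\ref{thm:main}}

A subscript $t$ denotes a statistic after $t$ simulations, and $\mathcal F_t$ is the information in those simulations. The indices at time $t-1$ fix the policy of simulation $t$. Consequently, given $\mathcal F_{t-1}$ and given that simulation $t$ visits $x$, its reward at $x$ has mean $r(x)$ and its recorded observation has law $p(\cdot\mid x)$.

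We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $z$ with probability at most $1/z$.

\begin{lemma}\label{lem:deviation}
Let $I_t\in\{0,1\}$ and $Z_t\in[0,1]$ be adapted, with $\E[I_t(Z_t-\mu)\mid\mathcal F_{t-1}]=0$ for some $\mu\in[0,1]$. For each $u>0$ there is a random $\delta\in[0,1]$ with $\E\delta\le1/(2u)$ such that
\[
\sum_{s\le t}I_sZ_s\ge(1-\delta)\mu\sum_{s\le t}I_s-u\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Let $\delta$ be the least number in $[0,1]$ with the stated property, which $1$ has. Fix $z\in(0,1)$. By convexity,
\[
e^{-2zZ_t}\le1-(1-e^{-2z})Z_t\le1-2z(1-z)Z_t .
\]
Hence $\exp\bigl(2z\sum_{s\le t}I_s((1-z)\mu-Z_s)\bigr)$ is a supermartingale. Ville's inequality gives $\Prob(\delta>z)\le e^{-2zu}$. Integrate over $z$.
\end{proof}

\subsubsection{The Credit Held Back}

By \eqref{eq:credits} and induction, a history of depth $d$ with $j$ CL actions has
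\[
\beta(h)=\frac{B\,q(h)}{(d+1)^2\binom djA^d},\qquad\sum_a\beta(ha)=\beta(h).
\]
For $x=ha$, put $\sigma_x=\beta(x)/(d+2)$. Then
\begin{equation}\label{eq:slack}
\sum_o\beta(xo)\le\beta(x)-\sigma_x,\qquad
\sigma_x\ge\frac{\beta(h)}{A(d+2)^2}\ge\frac B{W(h)},\qquad
\sigma_xq(o)=\frac{\beta(xo)}{d+1}\ge\frac{3B}{W(xo)} .
\end{equation}

Consider only histories that $\pi$ can reach. Call such a history $h$ of depth $d$ \emph{funded} if $d<D$ and $3H_dW(h)\le B$. Let $h$ be funded and $x=h\pi(h)$, so that $\sigma_x\ge3H_d$.

Apply Lemma~\ref{lem:deviation} with $I_t$ the indicator of a visit to $x$. Taking $Z_t$ to be the reward at $x$ and $u=\sigma_x/(3\gamma^d)$ gives a variable $\delta_x$. For each funded child $xo$, taking $Z_t$ to be the indicator of $o$ and $u=\sigma_xq(o)/(3H_{d+1})$ gives a variable $\delta_{xo}$. By \eqref{eq:slack},
\begin{equation}\label{eq:deltas}
\gamma^d\,\E\delta_x\le\frac{3H_d^2W(h)}{2B},\qquad
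H_{d+1}\,\E\delta_{xo}\le\frac{H_{d+1}^2W(xo)}{2B}.
\end{equation}
Set $\theta(h)=0$ if $h$ is not funded. Otherwise set
\[
\theta(h)=\gamma^dr(x)(1-\delta_x)+\sum_{o:\,xo\text{ funded}}p(o\mid x)(1-\delta_{xo})\,\theta(xo).
\]
By induction, $0\le\theta(h)\le H_d$.

\subsubsection{Recursion: Going from Depth $d+1$ to $d$}

Let $N_t(h)$ count the visits to $h$, and let $S_t(h)=\sum_aS_t(ha)$, with $S_t(h)=0$ at depth $D$. We claim that on every run
\begin{equation}\label{eq:invariant}
S_t(h)\ge N_t(h)\theta(h)-\beta(h)\qquad\text{for all }t.
\end{equation}
This is clear if $h$ is not funded, since returns are nonnegative.

Let $h$ be funded, and assume \eqref{eq:invariant} for the children of $x=h\pi(h)$. The sum $S_t(x)$ is $\gamma^d$ times the rewards collected at $x$, plus $\sum_oS_t(xo)$. The first part is at least $\gamma^dr(x)(1-\delta_x)N_t(x)-\sigma_x/3$. Each funded child has
\[
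S_t(xo)\ge N_t(x)\,p(o\mid x)(1-\delta_{xo})\theta(xo)-\sigma_xq(o)/3-\beta(xo),
\]
and the other children have $S_t(xo)\ge0$. Summing and using \eqref{eq:slack},
\[
S_t(x)+\beta(x)\ge N_t(x)\theta(h)+\sigma_x/3\ge(N_t(x)+1)\theta(h).
\]
Thus $U_t(x)\ge\theta(h)$ for all $t\ge0$.

Now let $y$ be any action node at $h$, and suppose that its last selection up to time $t$ was in simulation $s$. Then $U_{s-1}(y)\ge U_{s-1}(x)\ge\theta(h)$ and $N_{s-1}(y)+1=N_t(y)$. Therefore
\[
S_t(y)\ge S_{s-1}(y)\ge N_t(y)\theta(h)-\beta(y).
\]
The resulting bound on $S_t(y)$ also holds if $y$ was never selected. Summing over $y$ proves \eqref{eq:invariant}.

\subsubsection{Completing the Proof}

At the root, \eqref{eq:invariant} gives $\bar V_n\ge\theta(h_0)-B/n$. Let $V^\pi(h)$ be the expected return of $\pi$ from $h$, and put $L(h)=V^\pi(h)-\E\theta(h)$. If $h$ is not funded, then $L(h)\le H_d$. If it is funded, then
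\[
L(h)\le\gamma^d\,\E\delta_x+\sum_{o:\,xo\text{ funded}}p(o\mid x)H_{d+1}\E\delta_{xo}+\sum_op(o\mid x)L(xo).
\]
This uses only $\theta(xo)\le H_{d+1}$, and no independence.

Unroll the inequality along the path of $\pi$, up to its first history that is not funded. By \eqref{eq:deltas}, each funded $h_d$ contributes at most $2H_d^2W(h_d)/B$. The last history contributes at most $H_d$, which is zero if $d=D$. In both cases the contribution is at most $H_d\min\{1,3H_dW(h_d)/B\}$. This proves the lower bound, and the upper bound holds for every planner. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

Let $T$ be the number of action nodes, and put $\tau=1/\lambda$. Throughout, $n$ is large enough in terms of the instance. Call $x=ha$ \emph{correct} if it has the mode chosen by \eqref{eq:adaptive} and maximizes $\hat Q$ within that mode. A correct node has $\hat Q(x)=\hat V(h)$.

For a simulation with path $h_0,x_0,h_1,x_1,\dots$, let $\zeta_i=\gamma^ir_i+\hat V(h_{i+1})-\hat Q(x_i)$. Telescoping gives
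\begin{equation}\label{eq:telescope}
R_d-\hat Q(x_d)=\sum_{d\le i<D}\zeta_i+\sum_{d<i<D}\bigl(\hat Q(x_i)-\hat V(h_i)\bigr).
\end{equation}

Let $Y_t(x)$ be the sum of the terms $\zeta_i$ produced at $x$ up to time $t$. Given the past simulations and a visit to $x$, such a term is centered and lies in an interval of length $H_0$. By Hoeffding's lemma, $\exp(\pm zY_t(x)-z^2H_0^2N_t(x)/8)$ is a supermartingale. Take $z=8/(\lambda H_0)^2$. Ville's inequality shows that
\begin{equation}\label{eq:event}
|Y_t(x)|\le\lambda^{-2}N_t(x)+\lambda^3\log n\qquad\text{for all }x\text{ and }t,
\end{equation}
except with probability $2Tn^{-8\lambda/H_0^2}=O(1/n)$.

\subsubsection{Recursion: Going from Depth $d+1$ to $d$}

Assume \eqref{eq:event}. Let $J_d$ be the number of incorrect selections at depths at least $d$ during the run, so $J_D=0$. We prove $J_d\le16T\lambda\beta_d$ by backward induction.

For $x$ at depth $d$, sum \eqref{eq:telescope} over the visits to $x$:
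\[
|S_t(x)-N_t(x)\hat Q(x)|\le D\lambda^{-2}N_t(x)+T\lambda^3\log n+H_0J_{d+1}.
\]
Since $\beta_d\ge\lambda^4\log n$ and $\beta_{d+1}=\beta_d/\lambda^2$, the last two terms are $O(\beta_d/\lambda)$. Their sum is thus at most $\beta_d-H_0$. Also $D\lambda^{-2}\le\tau/8$. Hence
\[
-\frac\tau8\le U_t(x)-\hat Q(x)\le\frac\tau8+\frac{2\beta_d}{N_t(x)+1}.
\]

Suppose that an incorrect $x$ is selected when $N_t(x)+1\ge16\lambda\beta_d$. Then it has the largest index in its mode, and $U_t(x)\le\hat Q(x)+\tau/4$. There are three cases.
\begin{enumerate}
\item The node $x$ does not maximize $\hat Q$ in its mode. Its gap is a positive constant and so exceeds $\tau$. A maximizer then has a larger index.
\item The node $x$ is a best CL action, but \eqref{eq:adaptive} chooses OL. Then
\[
f_d(U^{\CL})\le f_d(\hat V^{\CL})+\tau/2\le\hat V^{\OL}+\tau/2\le U^{\OL}+\tau,
\]
so \eqref{eq:select} chooses OL.
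\item The node $x$ is a best OL action, but \eqref{eq:adaptive} chooses CL. Then $f_d(\hat V^{\CL})-\hat V^{\OL}$ is a positive constant and so exceeds $2\tau$. Hence
\[
U^{\OL}+\tau\le\hat V^{\OL}+5\tau/4<f_d(\hat V^{\CL})-\tau/4\le f_d(U^{\CL}),
\]
so \eqref{eq:select} chooses CL.
\end{enumerate}
Each case is a contradiction. Every incorrect node at depth $d$ is therefore selected at most $16\lambda\beta_d$ times. The same holds at greater depths with smaller credits, which gives the bound on $J_d$.

\subsubsection{Completing the Proof}

Add $\hat Q(x_0)-\hat V(h_0)$ to \eqref{eq:telescope} at $d=0$, sum over the simulations, and take expectations. The terms $\zeta_i$ have mean zero, and $J_0\le nD$ always. Thus
\[
n\,|\E\bar V_n-\hat V^\kappa|\le H_0\,\E J_0\le16H_0T\lambda\beta_0+O(1)=O(\lambda^{2D+3}\log n).
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

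Fix $d<D$, and put
\[
X=X_{d,k},\qquad\varepsilon=\ell^{-3},\qquad\Delta=\ell^{-5k-5}\min\{1,H_dX/B\},\qquad g=H_d\Delta\varepsilon/4 .
\]
It suffices to prove $\err_k\ge g/32$, since $g/32\ge\ell^{-5k-9}H_d\min\{1,H_dX/B\}$. The choice of $\ell$ ensures
\[
\ell\ge128(D+1),\qquad nX2^{-\ell}\le1/32,\qquad(4AM)^k2^{-\ell}\le1/8 .
\]
We use the following Chernoff bound: a sum $Y$ of independent indicators satisfies $\Prob(Y\ge t)\le2^{-t}$ whenever $t\ge6\E Y$.

The next lemma is a standard Chebyshev construction (compare \citealp{wu}).

\begin{lemma}\label{lem:moments}
There are probability laws $\nu_0$ on $\{0\}\cup[\varepsilon,1]$ and $\nu_1$ on $[\varepsilon,1]$ with the same first $\ell$ moments, such that $\nu_0(\{0\})\ge1-1/\ell$.
\end{lemma}

\begin{proof}
Let $P(z)$ be the Chebyshev polynomial of degree $\ell$, evaluated at $(1+\varepsilon-2z)/(1-\varepsilon)$. There are points $\varepsilon=z_0<\dots<z_\ell=1$ with $P(z_i)=(-1)^i$. Lagrange interpolation gives weights $w_i$ of sign $(-1)^i$ such that $F(0)=\sum_iw_iF(z_i)$ for every polynomial $F$ of degree at most $\ell$.

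Taking $F=1$ and $F=P$ gives $\sum w_i=1$ and $\sum|w_i|=P(0)=\cosh2y$, where $y=\ell\operatorname{artanh}\sqrt\varepsilon$. So the positive weights sum to $\cosh^2y$. Form $\nu_1$ from the positive weights. Form $\nu_0$ from the absolute values of the negative weights and a unit mass at $0$. Divide both by $\cosh^2y$. The moments agree, and $\nu_0(\{0\})=1-\tanh^2y\ge1-\ell^2\varepsilon$ by subadditivity of $\tanh$.
\end{proof}

\subsubsection{The Random Instance}

In this proof, nodes are histories and action nodes of $\mathcal P$ itself, without modes. Put $j=\min\{d,k\}$ if $M\ge\ell^2$, and $j=0$ otherwise. Actions at depths $d-j,\dots,d-1$ produce independent uniform observations. All other actions produce one fixed observation.

Rewards are zero before depth $d$. Each action node at depth $d$ has a \emph{success probability}. A visit to it yields a fresh bit with that mean, which is paid at that step and at every later step. This is a finite POMDP: the state holds the history, receives one hidden bit per action at depth $d$, and then retains the chosen bit. Every such instance lies in $\mathcal C_k$.

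For $0\le i\le j$, an action node at depth $d-i$ has \emph{level} $i$. The $K=A^{d-j+1}\ge2$ nodes of level $j$ are the \emph{candidates}. One candidate is \emph{safe}: every success probability in its subtree is $1/2-\Delta\varepsilon/2$. Each other candidate is given a type, good or bad, and its subtree is generated by the following rules with independent draws.
\begin{enumerate}
\item An action node of positive level passes its type to its $M$ child histories.
\item If $A<\ell^4$, a history passes its type to all its actions. If $A\ge\ell^4$, it draws $\xi\sim\nu_1$ when good and $\xi\sim\nu_0$ when bad. Each of its actions is then \emph{marked} with probability $\ell^4/A$, and each marked action is good with probability $\xi$. All remaining actions are bad.
\item A node of level $0$ draws $\xi\sim\nu_0$ when good and $\xi\sim\nu_1$ when bad. Its success probability is $1/2-\Delta\xi$. As an exception, if $j\ge1$, the last action at each history of depth $d$ is a \emph{fallback}, with success probability $1/2-\Delta\varepsilon$ regardless of type.
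\end{enumerate}

\subsubsection{Separating the Values}

Write the optimal success probability from a node as $1/2-\Delta\varepsilon+\Delta\varepsilon v$. The safe candidate has $v=1/2$. A difference of $1/4$ in $v$ is a difference of $g$ in expected return.

\begin{lemma}\label{lem:values}
Suppose at most one candidate is good. With probability at least $1-X2^{-\ell}$, every bad candidate has $v\le1/4$. With probability at least $3/4$, this holds and the good candidate, if any, has $v\ge3/4$.
\end{lemma}

\begin{proof}
Every node has $v\le1$. A bad node of level $0$ has $v\le0$. A good node of level $0$ that is not a fallback has $v=1$ with probability at least $1-1/\ell$. This settles the case $j=0$.

Let $j\ge1$. The fallbacks give $v\ge0$ at every history. Call a bad history \emph{faulty} if it has a good action. Call a good history faulty if it has depth less than $d$ and no good action, or if it has depth $d$ and no action with $v=1$.

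A bad history is faulty with probability at most $1/\ell$. A good history has a good non-fallback action with certainty if $A<\ell^4$. Otherwise it has one except with probability at most $(1-\ell/A)^{A-1}\le1/\ell$. So, given the type of their parent, sibling histories are faulty independently, each with probability at most $2/\ell$.

There are at most $X$ action nodes of positive level, and $M\ge\ell^2$. By the Chernoff bound, with probability at least $1-X2^{-\ell}$ none of them has more than $12M/\ell$ faulty children. On this event, induction on $i\ge1$ gives $v\le12i/\ell$ at bad nodes of level $i$, and $v\ge1-12i/\ell$ at good ones. Indeed, the nonfaulty children satisfy the corresponding bound with $i-1$, and the faulty ones have $v\in[0,1]$. Finally, $12j/\ell\le1/4$.
\end{proof}

\subsubsection{Hiding the Types}

An \emph{$m$-test} of a node is a randomized adaptive strategy that makes at most $m$ visits starting at that node, all in the same draw of its subtree, and then accepts or rejects. Its \emph{advantage} is the absolute difference between its acceptance probabilities for a good and a bad node. Define
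\[
s=\lfloor A/\ell^4\rfloor,\qquad m_0=\Bigl\lfloor\frac{\ell}{64\Delta^2}\Bigr\rfloor,\qquad m_{i+1}=\Bigl\lfloor\frac{M(s+1)m_i}6\Bigr\rfloor,\qquad\alpha_i=(4AM)^i2^{-\ell}.
\]
We have $m_0\ge\max\{\ell,\Delta^{-2}\}$. For $i<j$ we have $m_{i+1}\ge m_i$ and $m_{i+1}\ge AMm_i/\ell^5$. If $M<\ell^2$, then $K\ge X\ell^{-2k}$. In all cases,
\begin{equation}\label{eq:size}
Km_j\ge\ell^{-5k}X\Delta^{-2}.
\end{equation}

\begin{lemma}\label{lem:hide}
For $0\le i\le j$, every $m_i$-test of a node of level $i$ has advantage at most $\alpha_i$.
\end{lemma}

\begin{proof}
\emph{Level $0$.} A fallback gives no advantage. For any other node, encode the $m_0$ bits as signs $y_t$. Given $\xi$, their density with respect to the uniform law is $\prod_t(1-2\Delta\xi y_t)$. Expand this in the orthonormal basis of products of signs. After averaging over $\xi$, the terms of degree at most $\ell$ agree for the two types. The squared $L^2$ distance between the two densities is therefore at most
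\[
\sum_{r>\ell}\binom{m_0}r(2\Delta)^{2r}\le\sum_{r>\ell}\Bigl(\frac{4em_0\Delta^2}r\Bigr)^r\le\sum_{r>\ell}4^{-r}\le4^{-\ell}.
\]
So the total variation distance is at most $2^{-\ell}$.

\emph{From actions to their history.} Assume the claim at a level $i<j$. Consider an $(s+1)m_i$-test of a history whose actions have level $i$. Given the types of these actions, their subtrees are independent.

Replace each good action by a hybrid. The hybrid answers its first $m_i$ visits as a bad action would. It answers later visits by the conditional law of a good action given its own transcript so far. This is well defined, because the two types allow the same transcripts. After $m_i$ visits the hybrid and the good action use the same conditional laws, so only the experiment up to that point affects their total variation distance. Treating everything else as part of the test, one replacement changes the acceptance probability by at most $\alpha_i$. All replacements, under both types of the history, cost at most $2A\alpha_i$.

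The modified experiment can be simulated by looking up the type of an action only at its $(m_i+1)$th visit. There are at most $s$ lookups. If $A<\ell^4$ there are none, and the advantage is zero. Otherwise, pad to exactly $s$ distinct lookups. Given $\xi$, their results are independent and identically distributed, however the actions are chosen. The marks are independent of $\xi$, and the expected number of marked lookups is at most $1$. So more than $\ell$ are marked with probability at most $2^{-\ell}$. Given any pattern of at most $\ell$ marks, the law of the results depends only on the first $\ell$ moments of $\xi$. The original test thus has advantage at most $2A\alpha_i+2^{-\ell}$.

\emph{From histories to their parent.} Consider an $m_{i+1}$-test at level $i+1$. Draw the first observations of its $m_{i+1}$ visits in advance. They are independent of the subtree. By the Chernoff bound, except with probability $M2^{-\ell}$, no child occurs more than $(s+1)m_i$ times. Condition on such a sequence, and change the types of the $M$ children one at a time. The advantage is at most
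\[
M(2A\alpha_i+2^{-\ell})+M2^{-\ell}\le4AM\alpha_i=\alpha_{i+1}.\qedhere
\]
\end{proof}

\subsubsection{Completing the Proof}

Suppose that $\err_k<g/32$, so that also $\err_0<g/32$. Let $N_c$ be the number of simulations that enter candidate $c$, and put $m=\min\{m_j,n/2\}\ge1/2$.

First make every unsafe candidate bad. By Lemma~\ref{lem:values}, except with probability $X2^{-\ell}$, the safe candidate is optimal and each visit to another candidate loses at least $g$ in expectation. Such an instance lies in $\mathcal C_0$. Averaging over the instance, the expected number of unsafe visits is at most $n\,\err_0/g+1/32$. Hence some unsafe $c$ has
\[
\E N_c\le\frac{2n\,\err_0}{gK}+\frac1{32}.
\]
The first term is at most $n/32$. By $n\,\err_0\le B$, the definition of $\Delta$, and \eqref{eq:size}, it is also at most
\[
\frac{8\ell^3B}{H_d\Delta K}\le\frac{8\ell^{-5k-2}X}{\Delta^2K}\le\frac{8m_j}{\ell^2}\le\frac{m_j}{16}.
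\]
Thus $\E N_c\le m/8$, and $\Prob(N_c>m)\le1/8$.

Now make $c$ good. The event $N_c>m$ is decided by an $m_j$-test of $c$, which simulates the planner and the other candidates and stops just before visit $\lfloor m\rfloor+1$. By Lemma~\ref{lem:hide}, this event now has probability at most $1/8+\alpha_j\le1/4$. With probability at least $1/2$, therefore, $N_c\le n/2$ and both conclusions of Lemma~\ref{lem:values} hold. On instances where they hold, each simulation that avoids $c$ loses at least $g$ in expectation. The bias averaged over the instance is thus at least $g/4$. All these instances lie in $\mathcal C_k$, which contradicts $\err_k<g/32$. \qed

\section{Proof of Theorem~\ref{thm:separation}}

Put $w_d=\lceil c_d^4\rceil$.

\begin{lemma}\label{lem:leaf}
Suppose that, at a history of depth $d$, both copies of one action always return $1$ and both copies of the other always return $0$. Then at least $w_d/4$ of the first $10w_d$ visits return $0$.
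\end{lemma}

\begin{proof}
Write $w=w_d$. If $w\le8$, the two initial trials that return $0$ suffice. Let $w>8$, so that $c_d^4\ge w/2$, and suppose the claim fails. Then some action with return $1$ is selected when its count is $4w$, at a local time $t\ge4w$. The OL action with return $0$ has count less than $w/4$. Comparing the two indices gives $1\ge\frac32c_dt^{1/4}/\sqrt w>1$, a contradiction.
\end{proof}

\subsubsection{The Instance}

Choose $p\in\{0,\dots,D-1\}$ to maximize $w_pG^p$. Then
\[
w_pG^p\ge G^{D-1}=M^{(D-1)/3},\qquad w_i\le w_pG^{p-i}\quad\text{for all }i.
\]
If $p=0$, use the situation of Lemma~\ref{lem:leaf} at the root. At $n=10w_0$ the bias is at least $1/40$.

Let $p\ge1$, and put
\[
\omega=\frac1{320D},\qquad y_i=1-\frac1{320}-i\omega,\qquad T_i=20w_pMG^{p-i}.
\]
At each depth $i<p$, the agent either \emph{exits}, receiving $y_i$ and nothing afterwards, or \emph{continues} with reward $0$. Continuing at depth $p-1$ draws a uniform element of $\{1,\dots,M\}$, which is stored in the state and observed. All other observations are constant. At depth $p$, the agent receives $1$ if its action matches the parity of that element, and $0$ otherwise. Later rewards are zero. This POMDP lies in $\mathcal C_1$ and has $V^*=1$.

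\subsubsection{Analyzing Depth $p-1$}

The VOI tree has $2^p$ continuing action nodes at depth $p-1$. The search below each depends only on its own visits, so we may generate its first $T_p$ returns in advance.

Consider a CL node. A fixed set of $M/2$ children receives $10w_pM$ of these visits in expectation. By the multiplicative Chernoff bound, it receives fewer than half as many with probability at most $e^{-10M/8}$. Take a union bound over the at most $2^M$ such sets. Except with probability $e^{-M/2}$, at least $M/2$ children then receive $10w_p$ or more visits each. By Lemma~\ref{lem:leaf}, at least $Mw_p/8=T_p/160$ returns are zero.

At an OL node the returns are independent fair bits, and Hoeffding's inequality gives the same conclusion with the same probability bound. So, except with probability $2^De^{-M/2}$, all $2^p$ nodes have mean at most $1-1/160\le y_p$ at count $T_p$. Assume this event.

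\subsubsection{Recursion: Going from Depth $i$ to $i-1$}

Suppose that every continuing action at depth $i-1$ has mean at most $y_i+\omega/2$ if its count reaches $T_i$. This holds for $i=p$. At that count, its mean is at least $\omega/2$ below that of the OL exit. During the first $T_{i-1}=GT_i$ visits to its parent, the fourth power of its bonus at that count is at most
\[
\frac{w_{i-1}GT_i}{T_i^2}\le\frac{G^2}{20M}=\frac1{20G}<\Bigl(\frac\omega2\Bigr)^4 .
\]
So each of the two continuing actions is selected at most $T_i$ times during these visits. The mean of the parent at count $T_{i-1}$ is then at most $y_{i-1}+2/G\le y_{i-1}+\omega/2$. If $i\ge2$, the parent is the only child of a continuing action at depth $i-2$, and the induction proceeds.

At the root, with $n=T_0\ge M^{(D-1)/3}$, we obtain $\bar V_n\le y_0+\omega/2\le1-1/640$. Returns never exceed $1$, so
\[
V^*-\E\bar V_n\ge\frac{1-2^De^{-M/2}}{640}\ge10^{-3}.
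\]
This proves the theorem. \qed

\end{document}
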